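\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cC}{\mathcal C}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Fast local reinforcement cannot create finite-amplitude invasion\\ in stochastic network spreading}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent Mean-field models predict that feedback between neuronal activity and pathological spreading creates tipping points, where small seeds die out but large ones persist. We study the stochastic susceptible--infected--susceptible process behind these models. Suppose that each node's transmission strength is an increasing function of its own infection history, bounded above and away from zero. Suppose also that this memory fades faster than an explicit multiple of the clearance and transmission rates. We prove that, on every finite weighted directed network, the infected set grown from several seeds is stochastically dominated by the union of independent single-seed outbreaks. For time-independent dynamics, a lifetime exponential in the network size then forces one random seed to invade with probability bounded away from zero. For scalar contracting activity on networks of large degree and bounded heterogeneity, we find the sharp timescale condition. If activity relaxes at least as fast as infection clears, every positive increasing Lipschitz coupling gives a continuous onset and a single endemic state. If linear activity is any slower, suitable couplings give arbitrarily many metastable endemic states. On complete graphs, any positive synaptic coupling also restores finite-amplitude invasion, at every speed, for a suitable transmission function. Within these models, tipping therefore requires slow memory or interaction between the activities of different nodes.
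\end{abstract}

\section{Introduction}

A spreading process can change the nodes that carry it, and those changes can affect how it spreads next. In Alzheimer's disease, neuronal activity enhances tau propagation \cite{wu}, while amyloid plaques are associated with hyperactive neurons \cite{busche}. A reinforcing loop of this kind might make health and disease stable under the same conditions. A large enough perturbation could then establish pathology that no small seed can start.

Alexandersen and Bassett \cite{AB}, building on \cite{AK}, formulated this idea as a stochastic susceptible--infected--susceptible (SIS) process coupled to an activity variable at each node. They analyzed a node-level mean-field closure and found finite-amplitude invasion and endemic multistability, even when each node's activity responds only to its own infection. They also observed both effects in simulations of synaptically coupled spiking neurons. They expected the closure to be accurate on large, well-mixed networks, and left the role of correlations open. The basic question is therefore whether, and when, the stochastic process itself has these tipping points.

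Existing theory does not settle this question. The ordinary SIS process is additive: an outbreak from two seeds is the union of the outbreaks from each \cite{harris}. For additive systems, Campailla and Swart recently studied the equivalence of survival from finite and infinite initial sets \cite{CS}. Activity feedback breaks additivity, because one outbreak can leave a node active and so strengthen another outbreak that arrives later. This distinguishes it from contact processes with stages, aging or viral load, where recovery erases the internal state \cite{krone,deshayes,seiler}. For cooperative systems, the thresholds for small and large seeds are expected to differ in general \cite{LS}. Averaging results describe the limit of infinitely fast internal dynamics \cite{KSV}, but such a limit cannot exclude a narrow window of bistability at each finite speed.

Here we give an answer for reinforcing feedback. Our main result, Theorem~\ref{thm:sub}, is an exact inequality for the stochastic process on an arbitrary finite network. If transmission depends increasingly on a node's own history, and the memory fades fast enough, outbreaks are \emph{subadditive}: together they achieve no more than independent copies would. The speed condition is explicit and involves the network only through its largest outgoing weight sum. For time-independent dynamics, it excludes finite-amplitude invasion in the sense defined in Section~\ref{sec:subadd}. We know of no earlier inequality of this type for an SIS process whose infectivity increases with its previous infections.

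We then locate the critical speed for scalar contracting activity on networks of large degree and bounded heterogeneity. When activity relaxes at least as fast as clearance, there is a single endemic state with a continuous onset (Theorem~\ref{thm:unique}). This covers the local parameters for which the closure in \cite[Figure~1]{AB} predicts bistability. The constant cannot be improved (Theorem~\ref{thm:slow}), and locality cannot be dropped (Theorem~\ref{thm:syn}).

Section~\ref{sec:general} treats general networks, and Section~\ref{sec:dense} treats large degrees. Section~\ref{sec:routes} constructs the two routes to tipping. The appendices contain the supporting calculations.

\section{Invasion on general networks}
\label{sec:general}

We first ask whether a large seed can achieve more than its parts. Two outbreaks cooperate when one inherits activity from the other, and they compete when both occupy the same node. We show that, for fast activity, competition outweighs cooperation.

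\subsection{Infection dynamics with local memory}

Let $W$ be a nonnegative $N\times N$ matrix, and let $X_j(t)\in\{0,1\}$ be the infection state of node $j$. An infected node clears at rate $\zeta>0$. Node $j$ transmits to node $i$ at rate
\begin{equation}
\label{eq:rate}
\beta W_{ij}\,X_j(t-)\,\Psi_j(t,X_j).
\end{equation}
A transmission sets $X_i=1$, and has no effect if $i$ is already infected. The multiplier $\Psi_j(t,x)$ is a measurable function of $t$ and of the path $x$ before time $t$. Paths are right-continuous, have finitely many jumps in bounded intervals, and are constant on $(-\infty,0]$. For a seed set $A$, the process $X^A$ has $X^A_j=\mathbf 1_{\{j\in A\}}$ on $(-\infty,0]$. Its extinction time is $\tau_A$. We write $\tau_j$ when $A=\{j\}$, and $\tau_*$ when every node is seeded.

We assume the following for all nodes, all paths $x,y$, and all $0\le s\le t$.
\begin{itemize}
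\item[(H1)] \emph{Bounded transmission:} $0<\Psi_-\le\Psi_j(t,x)\le\Psi_+$.
\item[(H2)] \emph{Reinforcement:} if $x\le y$, then $\Psi_j(t,x)\le\Psi_j(t,y)$.
\item[(H3)] \emph{Fading memory:} if $x=y$ on $[s,t)$, then $|\Psi_j(t,x)-\Psi_j(t,y)|\le Le^{-\gamma(t-s)}$.
\end{itemize}
The dynamics are \emph{autonomous} if $\Psi_j(t,x)$ depends only on the shifted past $(x(t-r))_{r>0}$.

The main example is the model of \cite{AB} with scalar local activity,
\begin{equation}
\label{eq:scalar}
\boxed{\dot U_j=\gamma\,G(U_j,X_j),\qquad \Psi_j=\Phi(U_j).}
\end{equation}
Activity is normalized to $[0,1]$. Throughout, $G$ is $C^1$ in $u$, with
\[
G(0,0)=G(1,1)=0,\qquad \partial_uG\le-1,
\]
and $\Phi$ is positive, nondecreasing and Lipschitz. The process $X^A$ starts with $U_j(0)=X_j(0)$. The flow preserves order and contracts at rate $\gamma$, so (H1)--(H3) hold with $L$ equal to the Lipschitz constant of $\Phi$. The minimal model of \cite{AB} is $G(u,x)=x-u$.

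The assumptions also allow multidimensional order-preserving contracting dynamics, distributed delays, different dynamics at different nodes, and time-dependent external input.

\subsection{Subadditivity of outbreaks}
\label{sec:subadd}

Let $b=\beta\max_j\sum_iW_{ij}$, so that no node transmits at a total rate above $b\Psi_+$. We write $\vee$ for the coordinatewise maximum.

\begin{theorem}
\label{thm:sub}
Assume (H1)--(H3) and
\begin{equation}
\label{eq:fast}
\boxed{\gamma\ \ge\ \Bigl(3+\frac{4L}{\Psi_-}\Bigr)\bigl(\zeta+b\Psi_+\bigr).}
\end{equation}
Let $X^A$ and $X^B$ be independent. For all seed sets $A,B$, all $T\ge0$, and all nondecreasing $f:\{0,1\}^N\to\R$,
\begin{equation}
\label{eq:sub}
\E f\bigl(X^{A\cup B}(T)\bigr)\le\E f\bigl(X^A(T)\vee X^B(T)\bigr).
\end{equation}
\end{theorem}

By induction, the infected set grown from $A$ is stochastically dominated by the union of $|A|$ independent single-seed outbreaks. In particular,
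\begin{equation}
\label{eq:product}
\E\sum_iX_i^A(t)\le\sum_{j\in A}\E\sum_iX_i^{\{j\}}(t),
\qquad
\Pp(\tau_A\le t)\ge\prod_{j\in A}\Pp(\tau_j\le t).
\end{equation}

Every finite system eventually reaches the disease-free state, so bistability has to be expressed through lifetimes. We say that a sequence of networks with $N\to\infty$ shows \emph{finite-amplitude invasion} if
\begin{equation}
\label{eq:fai}
\lim_{t\to\infty}\limsup_{N\to\infty}\frac1N\sum_j\Pp(\tau_j>t)=0
\qquad\text{and}\qquad
\liminf_{N\to\infty}\frac{\log\E\tau_*}{N}>0 .
\end{equation}
That is, a typical seed dies in bounded time, while a large infection persists for an exponentially long time.

\begin{corollary}
\label{cor:noFAI}
Under the assumptions of Theorem~\ref{thm:sub}, with autonomous dynamics, every $t\ge1/\zeta$ satisfies
\begin{equation}
\label{eq:lifetime}
\boxed{\frac1N\sum_j\Pp(\tau_j>t)\ \ge\ \frac{\zeta}{2(\zeta+b\Psi_+)}\,\frac{\log(\E\tau_*/t)}{N}.}
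\end{equation}
Hence no sequence of networks satisfying these assumptions with fixed constants shows finite-amplitude invasion.
\end{corollary}

\begin{proof}
Every history lies below the fully infected history. By monotonicity, the process therefore dies during each successive interval of length $t$ with conditional probability at least $\Pp(\tau_*\le t)$. This restart argument, familiar for the contact process \cite{MMVY}, gives $\E\tau_*\le t/\Pp(\tau_*\le t)$. By \eqref{eq:product},
\[
\log\frac{\E\tau_*}{t}\le-\sum_j\log\Pp(\tau_j\le t)\le\sum_j\frac{\Pp(\tau_j>t)}{\Pp(\tau_j\le t)}.
\]
A seed may clear before it transmits, so
\[
\Pp(\tau_j\le t)\ge\int_0^t\zeta e^{-(\zeta+b\Psi_+)r}\,dr\ge\frac{\zeta}{2(\zeta+b\Psi_+)}.\qedhere
\]
\end{proof}

For example, if $\E\tau_*\ge e^{cN}$, then for large $N$ one random seed survives until time $e^{cN/2}$ with probability at least $c\zeta/[4(\zeta+b\Psi_+)]$. No assumption is made about clustering, symmetry or expansion of the network.

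\subsection{Interpolating between independent and interacting outbreaks}

To prove Theorem~\ref{thm:sub}, we run the two outbreaks independently until time $s$, merge their histories, and continue with a single process. We show that the expected value of $f$ increases with $s$. Gradual separation of two copies is the idea behind the van den Berg--Kesten inequality \cite{BK}. Here the increments have no pointwise sign, and the proof needs an additional device. When both outbreaks occupy a node, we store part of their duplicated transmission in a \emph{reserve} that the merged process can use later.

Fix $T$ and $f$, and put $\theta=\Psi_-/2$. Let $x$ be a collection of histories up to and including time $s$, and let $w\in[0,\infty)^N$. Continue the process from $x$ with the enlarged multipliers
\[
\Psi_j(t,X_j)+w_je^{-\gamma t},\qquad t>s,
\]
and let $F(s,x,w)$ be the resulting expectation of $f(X(T))$. Write $x^{i,+}$ and $x^{i,-}$ for the histories obtained by setting the state of $i$ at time $s$ to one and zero. Define
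\begin{align*}
\cD_jF&=\beta\sum_iW_{ij}\bigl[F(s,x^{i,+},w)-F(s,x,w)\bigr],\\
\cC_jF&=F(s,x,w)-F(s,x^{j,-},w),
\qquad
\cR_jF=\gamma e^{\gamma s}\,\partial_{w_j}F(s,x,w).
\end{align*}
These measure the value of transmitting, of remaining infected, and of adding to the reserve. All three are nonnegative by (H2).

For independent $X^A$ and $X^B$, set
\[
Y=X^A\vee X^B,\qquad
w_j(s)=\theta\int_0^s\gamma e^{\gamma t}X_j^A(t)X_j^B(t)\,dt,\qquad
v_j(s)=e^{-\gamma s}w_j(s)\le\theta .
\]
The process $F(s,Y,w(s))$ starts at $\E f(X^{A\cup B}(T))$ and ends at $f(Y(T))$. Computing its drift (Appendix~\ref{app:identity}) gives
\begin{equation}
\label{eq:identity}
\E f(Y(T))-\E f(X^{A\cup B}(T))
=\sum_j\int_0^T\E\Bigl[Q_j\,\cD_jF+X_j^AX_j^B\bigl(\theta\,\cR_jF+\zeta\,\cC_jF\bigr)\Bigr]ds .
\end{equation}
Here $F$ is evaluated at $(s,Y,w(s))$, and
\[
Q_j=X_j^A\Psi_j(s,X_j^A)+X_j^B\Psi_j(s,X_j^B)-Y_j\bigl[\Psi_j(s,Y_j)+v_j\bigr].
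\]

Only $Q_j$ can be negative, and only to the extent that a clearance was recent. Let $\Delta_j^A$ be the time elapsed at $s$ since the last clearance of $j$ in $X^A$, with $\Delta^A_j=\infty$ if there has been none. Define $\Delta_j^B$ likewise. Then
\begin{equation}
\label{eq:Q}
Q_j\ge\theta X_j^AX_j^B-(L+\theta)\Bigl[X_j^Be^{-\gamma\Delta_j^A}+X_j^Ae^{-\gamma\Delta_j^B}\Bigr].
\end{equation}
To verify this, consider the possible states at time $s$.
\begin{itemize}
\item If neither copy is infected at $j$, then $Q_j=0$.
\item If only $X^B$ is infected, then $X_j^A=0$ throughout the last $\Delta^A_j$ time units. Hence $Y_j=X_j^B$ there and $v_j\le\theta e^{-\gamma\Delta_j^A}$, so (H3) gives \eqref{eq:Q}. The case of only $X^A$ is symmetric.
\item If both are infected, let $\Delta=\min(\Delta_j^A,\Delta_j^B)$. Both paths are nondecreasing during the last $\Delta$ time units, so one of them equals $Y_j$ there. Its multiplier is at least $\Psi_j(s,Y_j)-Le^{-\gamma\Delta}$, and the other multiplier is at least $2\theta$. Thus $Q_j\ge\theta-Le^{-\gamma\Delta}$.
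\end{itemize}

\subsection{Compensating for cooperation}

We pay for a recent clearance by comparing it with the history in which that clearance did not occur. Comparison by local modification follows Aizenman and Grimmett \cite{AG}. The difficulty is that deleting a clearance raises later activity, which may lower the value of one extra transmission. The reserve covers this loss, uniformly in the network and in $f$.

\begin{lemma}
\label{lem:reserve}
Assume \eqref{eq:fast}. Let $(x,w)\le(x',w')$ agree at all nodes other than $j$, with $x_j(s)=x'_j(s)$ and $w'_je^{-\gamma s}\le\theta$. Then
\[
\cD_jF(s,x,w)\le(\cD_j+\cR_j)F(s,x',w').
\]
\end{lemma}

Next, record $X^A$ on $[0,s]$ as a list $\omega$ of timed clearances and transmissions, including transmissions to nodes that are already infected. If the list contains a clearance at $j$, let $\omega'$ be the list with the last such clearance deleted.

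\begin{lemma}
\label{lem:delete}
Assume $\gamma>\zeta+b\Psi_+$. Let $H,H'$ be nonnegative measurable functions of the list, with $H(\omega)\le H'(\omega')$ for almost every $\omega$ containing a clearance at $j$. Then
\[
\E\bigl[e^{-\gamma\Delta_j^A}H\bigr]\le\frac{\zeta}{\gamma-\zeta-b\Psi_+}\,\E H'.
\]
\end{lemma}

The lemmas are proved in Appendices~\ref{app:reserve} and~\ref{app:delete}.

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
Fix $s$ and $j$, and condition on $X^B$, with $X^B_j(s)=1$. Deleting the last clearance at $j$ from $X^A$ makes $X^A_j(s)=1$. It can only increase the history $Y_j$ and the reserve $w_j(s)$. It leaves $Y_j(s)=1$ and all other nodes unchanged. By Lemma~\ref{lem:reserve}, we may apply Lemma~\ref{lem:delete} with
\[
H=\cD_jF,\qquad H'=X_j^A(\cD_j+\cR_j)F .
\]
Condition \eqref{eq:fast} gives $\gamma-\zeta-b\Psi_+\ge2\zeta(L+\theta)/\theta$. Averaging over $X^B$, we obtain
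\[
(L+\theta)\,\E\bigl[X_j^Be^{-\gamma\Delta_j^A}\cD_jF\bigr]\le\frac\theta2\,\E\bigl[X_j^AX_j^B(\cD_j+\cR_j)F\bigr].
\]
The same bound holds with $A$ and $B$ exchanged. By \eqref{eq:Q}, every expectation in \eqref{eq:identity} is therefore nonnegative.
\end{proof}

\section{Endemic states on networks of large degree}
\label{sec:dense}

Theorem~\ref{thm:sub} holds on all networks, but its speed condition depends on the strength of the feedback. For the scalar model \eqref{eq:scalar} and large degrees, we obtain a condition that does not depend on $\Phi$. It also excludes bistability between endemic states.

\subsection{Stationary response of a single node}

Consider a \emph{reference node} that is infected at a constant rate $\lambda\ge0$, clears at rate $\zeta$, and has activity \eqref{eq:scalar}. It has a unique stationary law $\pi_\lambda$. Its stationary prevalence and mean output are
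\[
p(\lambda)=\frac{\lambda}{\lambda+\zeta},\qquad q(\lambda)=\E_{\pi_\lambda}[X\Phi(U)] .
\]
By monotone coupling, $q$ is nondecreasing. Define the speeds and travel times of the two flows by
\[
V_1=\gamma G(\cdot,1),\quad V_0=-\gamma G(\cdot,0),\qquad
T_1(u)=\int_0^u\frac{dy}{V_1(y)},\quad T_0(u)=\int_u^1\frac{dy}{V_0(y)} .
\]
The classical stationary density for two switching flows \cite{HL,malrieu}, checked in Appendix~\ref{app:stationary}, gives $q(\lambda)=\lambda g(\lambda)$, where
\begin{equation}
\label{eq:g}
g(\lambda)=\frac1{Z(\lambda)}\int_0^1\Phi\,e^{-\lambda T_0-\zeta T_1}\frac{du}{V_1},
\qquad
Z(\lambda)=(\lambda+\zeta)\int_0^1e^{-\lambda T_0-\zeta T_1}\frac{du}{V_1}.
\end{equation}
The function $g$ is continuous on $[0,\infty)$ and is at most $\Phi(1)/(\lambda+\zeta)$. With $u_1=T_1^{-1}$ denoting the activity of a newly infected node that starts at rest,
\begin{equation}
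\label{eq:threshold}
\boxed{g(0)=\int_0^\infty e^{-\zeta t}\,\Phi(u_1(t))\,dt,\qquad \beta_c:=\frac1{g(0)}.}
\end{equation}

\begin{lemma}
\label{lem:sublinear}
If $\gamma\ge\zeta$, then $g$ is strictly decreasing.
\end{lemma}

\begin{proof}
The integral containing $\Phi$ in \eqref{eq:g} is strictly decreasing in $\lambda$, so it suffices to show that $Z$ is nondecreasing. Substituting $t=T_0(u)$ gives
\[
Z(\lambda)=\int_0^\infty(\lambda+\zeta)e^{-(\lambda+\zeta)t}\,h\bigl(T_0^{-1}(t)\bigr)\,dt,
\qquad h=\frac{V_0}{V_1}\,e^{\zeta(T_0-T_1)} .
\]
Since $V_0'\ge\gamma$ and $-V_1'\ge\gamma$,
\[
(\log h)'=\frac{V_0'-\zeta}{V_0}+\frac{-V_1'-\zeta}{V_1}\ge0 .
\]
Thus $h\circ T_0^{-1}$ is nonincreasing. Its mean under an exponential law is nondecreasing in the rate of that law.
\end{proof}

\subsection{A unique endemic state}

Let $\cW(K,d)$ be the class of nonnegative matrices with entries at most $1/d$ such that $Wr=r$ for some vector with $1\le r_i\le K$. Such matrices have spectral radius one and row sums at most $K$. The parameter $d$ plays the role of the degree, and $K$ bounds the heterogeneity. Normalized $d$-regular graphs belong to $\cW(1,d)$.

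We call $\sum_jW_{ij}X_j(t)$ the \emph{local prevalence} at $i$. An event concerning times up to $S\ge1$ holds \emph{with high probability} if its probability is at least
\begin{equation}
\label{eq:whp}
1-CNSe^{-cd},
\end{equation}
where $c,C>0$ do not depend on $N$, $d$, $W$, $S$ or the initial state. When $d\gg\log N$, this covers times exponential in $d$.

\begin{theorem}
\label{thm:unique}
Consider model \eqref{eq:scalar} with $\gamma\ge\zeta$. Fix $K$ and $\beta$, and let $W\in\cW(K,d)$.
\begin{itemize}
\item[(a)] If $\beta>\beta_c$, the equation $\lambda=\beta Wq(\lambda)$, with $q$ applied coordinatewise, has exactly one strictly positive solution $\lambda^*$. It satisfies $a_\beta/K\le\lambda_i^*\le Ka_\beta$, where $\beta g(a_\beta)=1$. In particular, $\lambda^*\to0$ as $\beta\downarrow\beta_c$.
\item[(b)] Put $\lambda^*=0$ when $\beta\le\beta_c$. For all $\varepsilon,\eta>0$ there is a time $t_0$, independent of $N$, $d$ and $W$, with the following property. From any initial state whose local prevalences are all at least $\eta$, with high probability,
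\[
\Bigl|\sum_jW_{ij}\bigl(X_j(t)-p(\lambda_j^*)\bigr)\Bigr|\le\varepsilon
\qquad\text{for all $i$ and all $t\in[t_0,S]$.}
\]
The initial activities are arbitrary. When $\beta\le\beta_c$, no condition on the initial state is needed.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:unique}. It traps the process between two families of independent reference nodes, and Lemma~\ref{lem:sublinear} forces the two bounds together.

\subsection{Comparison with the node-level closure}

For $G(u,x)=x-u$, the closure of \cite{AB} has equilibria $\lambda=\beta W[p(\lambda)\Phi(p(\lambda))]$, whatever the value of $\gamma$. The stochastic response is instead
\begin{equation}
\label{eq:beta}
q(\lambda)=p(\lambda)\,\E\Phi(U),\qquad U\sim\operatorname{Beta}\Bigl(\frac\lambda\gamma+1,\frac\zeta\gamma\Bigr).
\end{equation}
The difference comes from the correlation between a node's infection and its own activity, which does not vanish as the degree grows. As $\gamma\to0$, the Beta law concentrates at $p(\lambda)$ and the closure is recovered. As $\gamma\to\infty$, it concentrates at one, giving the ordinary SIS response $p(\lambda)\Phi(1)$.

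Figure~1 of \cite{AB} uses $\gamma=\zeta=1$, for which $g(\lambda)=\int_0^1\Phi(u)u^\lambda\,du$. The closure has threshold $1$ for each of the three couplings used there. With the same local parameters, Theorem~\ref{thm:unique} gives the following at large degree.
\begin{center}
\begin{tabular}{llll}
\hline
$\Phi(u)$ & Closure & Stochastic process & $\beta_c$\\
\hline
$1+u/2$ & forward invasion & forward, one endemic state & $4/5$\\
$(1+u)^2$ & finite-amplitude invasion & forward, one endemic state & $3/7$\\
$1+3u/5+5u^2/2$ & endemic bistability & forward, one endemic state & $15/32$\\
\hline
\end{tabular}
\end{center}

\section{Multistability with slow or synaptically coupled activity}
\label{sec:routes}

We now show that tipping returns when either speed or locality is given up. In this section $\beta=1$, and the complete graph has weights $W_{ij}=1/N$.

\subsection{Slow local activity}

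\begin{theorem}
\label{thm:slow}
Let $G(u,x)=x-u$, let $0<\gamma<\zeta$, and let $k\ge1$. There are a polynomial $\Phi$ with nonnegative coefficients and $\Phi(0)>0$, and disjoint closed intervals $I_1,\dots,I_k\subset(0,1)$, with the following properties.
\begin{itemize}
\item[(a)] For each $n\le k$ there is a product initial law such that, on every $W\in\cW(1,d)$, with high probability all local prevalences stay in $I_n$ throughout $[0,S]$.
\item[(b)] Complete graphs show finite-amplitude invasion.
\end{itemize}
\end{theorem}

\begin{proof}
Put $\nu=\zeta/\gamma>1$ and $y=\lambda/\gamma$. By \eqref{eq:beta}, a term $u^m$ in $\Phi$ contributes to $g$ the amount
\[
g_m(\lambda)=\frac1{\lambda+\zeta}\,\frac{\Gamma(y+1+\nu)}{\Gamma(y+1)}\,\frac{\Gamma(y+m+1)}{\Gamma(y+m+1+\nu)} .
\]
Since $\Gamma(z+\nu)/\Gamma(z)\sim z^\nu$ as $z\to\infty$, we have
\[
m\,g_m(\lambda)\to0\quad\text{for each fixed }\lambda\ge0,
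\qquad
m\,g_m(\gamma m)\to2^{-\nu}/\gamma .
\]
Start from $\Phi=\zeta/2$, for which $g(0)=1/2$. Adding $2^{\nu+1}\gamma m\,u^m$ with $m$ large makes $g(\gamma m)>1$, while preserving any finite set of strict inequalities for $g$ at previously chosen points. For the new polynomial, $g$ still tends to zero at infinity. Repeating this $k$ times gives $0<a_1<a_1'<\dots<a_k<a_k'$ with
\begin{equation}
\label{eq:traps}
g(0)<1,\qquad q(a_n)>a_n,\qquad q(a_n')<a_n' .
\end{equation}
Appendix~\ref{app:slow} shows that each interval $[a_n,a_n']$ traps the infection rates, and that $g(0)<1$ makes single seeds die out on the complete graph.
\end{proof}

Theorems~\ref{thm:unique} and~\ref{thm:slow} give a sharp dichotomy for the minimal model on regular networks with $d\gg\log N$. Some reinforcing coupling produces multistability if and only if $\gamma<\zeta$.

\subsection{Synaptically coupled activity}

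On the complete graph, replace \eqref{eq:scalar} by
\begin{equation}
\label{eq:syn}
\dot U_i=\gamma\bigl[-U_i+(1-J)X_i+J\bar U\bigr],\qquad \bar U=\frac1N\sum_jU_j,
\end{equation}
with transmission multiplier $\Phi(U_i)$ and $U_i(0)=X_i(0)$. For $0<J<1$, this activity system has a unique stable equilibrium for each fixed infection pattern.

\begin{theorem}
\label{thm:syn}
For every $J\in(0,1)$ and $\zeta>0$ there is a smooth, positive, nondecreasing $\Phi$ for which model \eqref{eq:syn} shows finite-amplitude invasion at every $\gamma>0$.
\end{theorem}

The proof is in Appendix~\ref{app:syn}. It uses a transmission function that rises only at activity levels which a newly infected node cannot reach without input from the population.

\section{Discussion}

A reinforcing loop does not by itself create a tipping point. When the loop is local and fast, the activity that one outbreak could pass to another is worth less than the transmission they lose by overlapping. Theorem~\ref{thm:sub} makes this comparison exact on every finite network.

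\subsection{Mean-field theory and other routes to multistability}

Node-level mean-field approximations of finite-state Markov dynamics are known to be accurate at large degree \cite{HK,SK}. Those approximations retain the law of the whole state of each node, so they do not justify separating a node's activity from its own infection. Equation~\eqref{eq:g} retains that joint law. The equations of \cite{AB} remain a natural model when a node represents a region whose activity responds to regional prevalence.

Memory of past exposures can produce complex contagion \cite{HB}, and memory of the last infection has been incorporated into large-population epidemic limits \cite{GZ}. Our results concern memory that acts on infectivity, and they identify how long it must last to produce multistability.

\subsection{Implications for neurodegenerative disease}

Neuronal firing changes much faster than pathology clears. In the models studied here, a fast reinforcing response of a cell to its own pathology can lower the invasion threshold, through \eqref{eq:threshold}, but cannot produce finite-amplitude invasion. The results point to two other sources of tipping: cellular changes that outlast the pathology, and interactions between cells. The spiking simulations of \cite{AB} include recurrent synaptic excitation, so they are consistent with this picture. Theorem~\ref{thm:syn} suggests that this excitation is what sustains their bistability, although we have not proved this for the spiking model.

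\subsection{Limitations and outlook}

Theorem~\ref{thm:sub} requires monotone local dynamics. It does not cover opposing feedback or the phase dynamics of a deterministic spiking neuron. Its constant is not claimed to be optimal. It also does not establish uniqueness of the endemic state on sparse networks, which we prove only at large degree. The couplings in Section~\ref{sec:routes} are built to show that the hypotheses are needed, and can be very steep. For a given biological transmission function, it remains to determine how much synaptic coupling is needed before tipping appears.

\appendix

\section{Subadditivity on general networks}

\subsection{Graphical construction and the interpolation identity}
\label{app:identity}

We construct the process defining $F(s,x,w)$ from independent Poisson processes on $(s,T]$.
\begin{itemize}
\item Clearance marks arrive at each node at rate $\zeta$.
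\item \emph{Ordinary arrows} from $j$ to $i$ have intensity $\beta W_{ij}\,dt\,dy$, with $y\in[0,\Psi_+]$. They transmit if $j$ is infected and $y\le\Psi_j(t,X_j)$.
\item \emph{Free arrows} from $j$ to $i$ have intensity $\beta W_{ij}w_je^{-\gamma t}dt$. They transmit whenever $j$ is infected.
\end{itemize}
By (H2) and induction over the marks, $f(X(T))$ cannot decrease when we increase $x$, add an arrow, or make an ordinary arrow free. Let $\nabla_z$ denote its increase when an arrow $z$ is added.

We use the perturbation formula for Poisson processes \cite[Chapter~19]{LP}. If $\mu,\alpha$ are finite measures, $\xi_a$ is Poisson with intensity $\mu+a\alpha$, and $\phi$ is bounded and measurable, then
\begin{equation}
\label{eq:perturb}
\frac{d}{da}\E\phi(\xi_a)=\int\E\bigl[\phi(\xi_a+\delta_z)-\phi(\xi_a)\bigr]\,\alpha(dz).
\end{equation}
It follows that $F$ has uniformly bounded first and second derivatives in $w$, and that
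\begin{equation}
\label{eq:R}
\cR_jF=\int\E[\nabla_z]\,\mu_j(dz).
\end{equation}
Here $\mu_j$ gives intensity $\beta W_{ij}\gamma e^{-\gamma(t-s)}dt$ to free arrows from $j$ to $i$. Its mass is at most $b$.

Fix $w$, and extend $x$ in time without jumps. Conditioning on the first event shows that $F$ is Lipschitz in $s$ and that, for almost every $s$,
\[
\partial_sF=-\sum_jx_j(s)\Bigl[\bigl(\Psi_j(s,x_j)+w_je^{-\gamma s}\bigr)\cD_jF-\zeta\,\cC_jF\Bigr].
\]
On bounded sets of $w$, the right side is uniformly Lipschitz in $w$. Also, $\partial_wF$ is continuous in $(s,w)$, because $F$ is continuous and has bounded second derivatives in $w$. The chain rule therefore applies to $F(s,Y,w(s))$ between events of $X^A$ and $X^B$. The growth of $w$ adds $\theta\sum_jX_j^AX_j^B\,\cR_jF$ to this derivative.

A transmission to $i$ in either copy changes $Y$ to $Y^{i,+}$. A clearance at $j$ changes $Y$ only when exactly one copy is infected there. The jumps thus have compensator
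\[
\sum_j\Bigl[\bigl(X_j^A\Psi_j(s,X_j^A)+X_j^B\Psi_j(s,X_j^B)\bigr)\cD_jF-\zeta\bigl(Y_j-X_j^AX_j^B\bigr)\cC_jF\Bigr]ds .
\]
Adding the three contributions and taking expectations gives \eqref{eq:identity}. All rates and integrands are bounded.

\subsection{Proof of Lemma~\ref{lem:reserve}}
\label{app:reserve}

Write $F=F(s,x,w)$ and $F'=F(s,x',w')$. Monotonicity gives $F(s,x^{i,+},w)\le F(s,(x')^{i,+},w')$, and hence
\[
\cD_jF\le\cD_jF'+b\,(F'-F).
\]
It remains to show that $b(F'-F)\le\cR_jF'$.

In the primed system, delete each arrow leaving $j$ at time $t$ independently, with probability
\[
\sigma(t)=\min\bigl\{1,\ (L+\theta)e^{-\gamma(t-s)}/\Psi_-\bigr\}.
\]
This multiplies the transmission rate of $j$ by $1-\sigma(t)$. Suppose that the thinned process lies below the unprimed process on $[s,t)$. By (H2) and (H3), its multiplier at $j$ before thinning, including the reserve, exceeds the unprimed one by at most $(L+\theta)e^{-\gamma(t-s)}$. Thinning either reduces the multiplier to zero or removes at least this amount. The multipliers at the other nodes are ordered by (H2). The two processes agree at time $s$, so the usual coupling with common clearance marks keeps the thinned process below the unprimed one. Its expected value $F_0$ therefore satisfies $F_0\le F$.

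The deleted arrows form a Poisson process independent of the retained marks. Let $\alpha$ be its intensity. Its marginal on times and targets is at most $\kappa/\gamma$ times that of $\mu_j$, where
\[
\kappa=\frac{(L+\theta)(\Psi_++\theta)}{\Psi_-}\le\frac32\Bigl(\frac L{\Psi_-}+\frac12\Bigr)\Psi_+ .
\]
By \eqref{eq:fast}, the total mass satisfies $|\alpha|\le\kappa b/\gamma\le1/2$.

Restore the deleted arrows with intensity $a\alpha$, for $0\le a\le1$, and write $\E_a$ for the corresponding expectation. The law of a Poisson process of intensity $a\alpha$ has density $a^ne^{(1-a)|\alpha|}\le e^{1/2}$ with respect to that of intensity $\alpha$, where $n$ is the number of points. Since $\nabla_z\ge0$, formula \eqref{eq:perturb} gives
\[
F'-F_0=\int_0^1\!\!\int\E_a[\nabla_z]\,\alpha(dz)\,da\le e^{1/2}\int\E_1[\nabla_z]\,\alpha(dz).
\]
Making $z$ free can only increase $\nabla_z$. By \eqref{eq:R}, the last integral is at most $(\kappa/\gamma)\cR_jF'$. Thus $b(F'-F)\le\tfrac12e^{1/2}\,\cR_jF'\le\cR_jF'$. \qed

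\subsection{Proof of Lemma~\ref{lem:delete}}
\label{app:delete}

A list $\omega=((t_1,e_1),\dots,(t_n,e_n))$ determines all infection paths. It therefore determines the rate $\rho_e(t)$ of each event type $e$, which is \eqref{eq:rate} for a transmission and $\zeta X_i(t-)$ for a clearance at $i$. With respect to Lebesgue measure on ordered times and counting measure on types, the list has density
\[
P(\omega)=\prod_{k=1}^n\rho_{e_k}(t_k)\,\exp\Bigl(-\int_0^s\sum_e\rho_e(t)\,dt\Bigr).
\]
Suppose that $P(\omega)>0$ and that the last clearance at $j$ occurs at time $s-r$. In $\omega'$, node $j$ is infected throughout $[s-r,s]$. Its earlier path and the paths of all other nodes are unchanged, because the list of transmissions is unchanged. By (H2), the rate of each retained event does not decrease. The total rate increases only on $(s-r,s]$, and by at most $\zeta+b\Psi_+$. Hence
\[
P(\omega)\le\zeta\,e^{(\zeta+b\Psi_+)r}P(\omega').
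\]
The map $\omega\mapsto(\omega',r)$ is injective. It carries the reference measure to a restriction of the product of the reference measure and $dr$. Therefore
\[
\E\bigl[e^{-\gamma\Delta_j^A}H\bigr]\le\int_0^s\zeta e^{-(\gamma-\zeta-b\Psi_+)r}\,dr\;\E H',
\]
which proves the lemma. \qed

\section{Networks of large degree}

\subsection{The stationary law}
\label{app:stationary}

Two reference nodes driven by the same infection and clearance marks have the same infection state after the first clearance mark. Their activities then converge at rate at least $\gamma$. The stationary law is thus unique. Moreover, expectations of Lipschitz observables converge to their stationary values uniformly in $\lambda$ and in the initial state.

For $\lambda=0$, the stationary law is concentrated at $(0,0)$. For $\lambda>0$, put $m=e^{-\lambda T_0-\zeta T_1}$, $m_0=m/V_0$ and $m_1=m/V_1$. The densities $m_0$ and $m_1$ are integrable, and $m'=\lambda m_0-\zeta m_1$. Since $G$ is $C^1$, we have $T_0(0+)=T_1(1-)=\infty$, so $m$ vanishes at both endpoints. For a $C^1$ test function $(\phi_0,\phi_1)$, integrating the generator against $(m_0,m_1)$ gives
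\[
\int_0^1\bigl[m(\phi_1'-\phi_0')+(\lambda m_0-\zeta m_1)(\phi_1-\phi_0)\bigr]du=\bigl[m(\phi_1-\phi_0)\bigr]_0^1=0 .
\]
The semigroup preserves $C^1$, so $\pi_\lambda$ is proportional to $(m_0,m_1)$. Integrating $m'$ gives $\pi_\lambda(X=1)=p(\lambda)$, and \eqref{eq:g} follows. For $G=x-u$, we obtain $m_1\propto u^{\lambda/\gamma}(1-u)^{\zeta/\gamma-1}$, which is \eqref{eq:beta}.

\subsection{Comparison with independent nodes}
\label{app:comparison}

The infection rate at node $i$ is
\[
\lambda_i(t)=\beta\sum_jW_{ij}X_j(t)\Phi(U_j(t))\le\Lambda:=\beta K\Phi(1).
\]
Give each node independent clearance marks, and infection marks $(t,y)$ of unit intensity with $y\ge0$. The true node accepts an infection mark if $y\le\lambda_i(t-)$. A reference node with constant rate $\ell_i\in[0,\Lambda]$ uses the same marks, and accepts one if $y\le\ell_i$.

Reference nodes with independent initial states are independent. If a reference node starts below the true node and $\ell_i\le\lambda_i(t)$ for $t<t'$, it stays below up to and including time $t'$. The corresponding upper comparison also holds.

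\begin{lemma}
\label{lem:conc}
Let $W\in\cW(K,d)$, and start reference nodes with rates $\ell_j\in[0,\Lambda]$ from independent states at a fixed time $t_1$. Let $\xi_j(t)$ be either $X_j$ or $X_j\Phi(U_j)$, evaluated at the reference node. For each $\delta>0$, with high probability,
\[
\Bigl|\sum_jW_{ij}\bigl(\xi_j(t)-\E\xi_j(t)\bigr)\Bigr|\le\delta\qquad\text{for all $i$ and all $t\in[t_1,S]$.}
\]
The constants in \eqref{eq:whp} are uniform in the rates $\ell_j$.
\end{lemma}

\begin{proof}
Divide time into intervals of length $h$. On each interval, $\xi_j$ varies by at most $C_1(h+\chi_j)$, where $\chi_j$ indicates a clearance mark or an accepted infection mark at $j$. We have $\E\chi_j\le(\Lambda+\zeta)h$. Choose $h$ small in terms of $\delta$ and the fixed parameters. It then suffices to bound, by a small multiple of $\delta$, the deviations of $\sum_jW_{ij}\chi_j$ and of $\sum_jW_{ij}\xi_j$ at the left endpoint. These are weighted sums of independent bounded variables, with $\sum_jW_{ij}^2\le K/d$. Hoeffding's inequality bounds each failure probability by $2e^{-cd}$. Sum over nodes and intervals.
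\end{proof}

\subsection{Proof of Theorem~\ref{thm:unique}}
\label{app:unique}

Let $\cT\ell=\beta Wq(\ell)$. This map is monotone, preserves $[0,\Lambda]^N$, and is uniformly continuous there in the maximum norm, uniformly over $\cW(K,d)$.

\paragraph{Improving a pair of bounds.}
Suppose that $\ell^-\le\lambda(t)\le\ell^+$ on $[t_1,S]$ with high probability, for deterministic $\ell^\pm\in[0,\Lambda]^N$. At time $t_1$, start lower reference nodes from $(0,0)$ with rates $\ell^-$, and upper ones from $(1,1)$ with rates $\ell^+$. Fix $\delta>0$. By Appendix~\ref{app:stationary} and Lemma~\ref{lem:conc}, after a delay that does not depend on the network, with high probability,
\begin{equation}
\label{eq:improve}
\cT\ell^--\delta\le\lambda(t)\le\cT\ell^++\delta,
\qquad
Wp(\ell^-)-\delta\le WX(t)\le Wp(\ell^+)+\delta .
\end{equation}
We may truncate the new bounds on $\lambda$ to $[0,\Lambda]$ and repeat. By uniform continuity, \eqref{eq:improve} holds with $\cT^n\ell^\pm$ in place of $\ell^\pm$, for any fixed $n$ and $\delta$, after a longer delay. For (b), it therefore suffices to find initial bounds whose iterates converge to $\lambda^*$ uniformly over the class.

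\paragraph{At or below the threshold.}
Take $\ell^-=0$ and $\ell^+=\Lambda\mathbf 1$. By Lemma~\ref{lem:sublinear}, for every $a>0$,
\begin{equation}
\label{eq:perron}
\beta g(Ka)\,ar\le\cT(ar)\le\beta g(a)\,ar .
\end{equation}
Thus $\cT^n\ell^+\le a_nr$, where $a_0=\Lambda$ and $a_{n+1}=\beta q(a_n)$. If $\beta\le\beta_c$, then $\beta q(a)<a$ for all $a>0$, so $a_n\to0$.

\paragraph{Uniqueness above the threshold.}
We use the concavity argument for positive operators \cite{kras}, which also underlies uniqueness for the ordinary SIS equations \cite{LY}. Let $\beta>\beta_c$, and take $a>0$ so small that $\beta g(Ka)\ge1$ and $Ka\le\Lambda$. The sequence $\ell_n^-=\cT^n(ar)$ increases, and $\ell_n^+=\cT^n(\Lambda\mathbf 1)$ decreases. Both lie in $[a,\Lambda]^N$. Define
\[
\varrho_n=\max_i\frac{\ell_{n,i}^+}{\ell_{n,i}^-},
\qquad
\Omega(\varrho)=\max_{y\in[a,\Lambda]}\frac{q(\varrho y)}{q(y)} .
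\]
Then $1\le\varrho_{n+1}\le\Omega(\varrho_n)$. The function $\Omega$ is continuous and nondecreasing, with $\Omega(1)=1$. Lemma~\ref{lem:sublinear} gives $\Omega(\varrho)<\varrho$ for $\varrho>1$. Hence $\varrho_n\le\Omega^n(\Lambda/a)\to1$, independently of the network.

The common limit $\lambda^*$ is a fixed point. Every strictly positive fixed point lies between $ar$ and $\Lambda\mathbf 1$ for small enough $a$, and so equals $\lambda^*$. By \eqref{eq:perron}, $\cT$ preserves the order interval $[a_\beta r/K,\,a_\beta r]$, which must therefore contain $\lambda^*$. This proves (a).

\paragraph{An initial lower bound.}
It remains to show that, for $\beta>\beta_c$ and some $a>0$ independent of the network, $\lambda(t)\ge ar$ on $[0,S]$ with high probability. Choose $t_2$ and $\delta>0$ with
\[
\beta\int_0^{t_2}e^{-\zeta s}\Phi(u_1(s))\,ds>1+2\delta .
\]
Start reference nodes with rates $ar_j$ from $(0,0)$ at time zero. For $t\ge t_2$, consider the event that the last accepted infection mark has age $s\le t_2$ and has not been followed by a clearance mark. On this event, the node is infected and has activity at least $u_1(s)$. So its mean output is at least
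\[
ar_j\int_0^{t_2}e^{-(Ka+\zeta)s}\Phi(u_1(s))\,ds .
\]
For small $a$, the reference nodes therefore generate a mean infection rate of at least $(1+2\delta)ar_i$ at each node $i$. By Lemma~\ref{lem:conc}, with high probability they generate at least $(1+\delta)ar_i$ throughout $[t_2,S]$.

For earlier times, use the initially infected nodes that have no clearance mark in $[0,t_2]$. By Hoeffding's inequality, with high probability they ensure
\[
\lambda_i(t)\ge\tfrac12\beta\Phi(0)\,\eta\,e^{-\zeta t_2}\qquad\text{for all $i$ and all $t\le t_2$.}
\]
Decrease $a$ so that the right side is at least $2Ka$.

On these events, let $t'$ be the infimum of the times at which some $\lambda_i(t)<ar_i$. Then $t'>t_2$. If $t'\le S$, the true nodes dominate the reference nodes up to and including $t'$, so $\lambda(t')\ge(1+\delta)ar$. This contradicts right-continuity at $t'$, and completes the proof. \qed

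\section{The two routes to tipping}

\subsection{Completion of the proof of Theorem~\ref{thm:slow}}
\label{app:slow}

Fix $n$, and start the true nodes independently from $\pi_{a_n}$. Start lower reference nodes, with rate $a_n$, from the same states. The laws $\pi_\lambda$ are stochastically increasing in $\lambda$. We can therefore start upper reference nodes, with rate $a_n'$, from independent $\pi_{a_n'}$ states that lie above the true ones. Both reference families are stationary, and $W\mathbf 1=\mathbf 1$.

By \eqref{eq:traps} and Lemma~\ref{lem:conc}, for some $\delta>0$ and with high probability, the lower family generates rates above $a_n+\delta$ throughout $[0,S]$. Likewise, the upper family generates rates below $a_n'-\delta$. The first-exit argument used above then keeps every $\lambda_i(t)$ in $[a_n,a_n']$, and keeps the true nodes between the two families. Applying Lemma~\ref{lem:conc} to $X_j$ confines the local prevalences to any fixed small enlargement $I_n$ of $[p(a_n),p(a_n')]$. These enlargements can be chosen disjoint and contained in $(0,1)$. This proves (a).

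On the complete graph, $d=N$. Taking $S=e^{cN/2}$ in (a) and using monotonicity gives the second condition in \eqref{eq:fai}.

For the first condition, consider the branching process in which every transmission infects a new node with zero activity, and each node has one infection episode. The seed has finitely many offspring. All later individuals have mean offspring number $g(0)<1$. The total progeny and the lifetime are thus almost surely finite, and their laws do not depend on $N$. Assign an independent uniform target to each transmission. The branching process coincides with the true outbreak unless a target repeats or equals the seed, and this has probability tending to zero. Hence the laws of $\tau_j$ are tight, which proves (b). \qed

\subsection{Proof of Theorem~\ref{thm:syn}}
\label{app:syn}

Put $\varepsilon=J/16$ and $M=4\zeta/\varepsilon$. Choose a smooth nondecreasing $\Phi$ equal to $\zeta/2$ on $[0,1-J/2]$ and to $M$ on $[1-J/4,1]$. Let $\bar X$ be the infected fraction. Averaging \eqref{eq:syn} gives
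\[
\dot{\bar U}=\gamma(1-J)(\bar X-\bar U).
\]

Start from one seed, with $N\ge2$. As long as $\bar X\le1/2$, we have $\bar U\le1/2$. Every node other than the seed then has activity at most $1-J/2$, and transmits at total rate $\zeta/2$ while infected. Compare with a branching process whose root transmits at rate $M$ and whose other individuals transmit at rate $\zeta/2$. Its total progeny is almost surely finite. With probability tending to one, it has fewer than $N/2$ members and its uniform targets are distinct from each other and from the seed. On that event it contains the true outbreak. The laws of $\tau_j$ are therefore tight.

Now start with all nodes infected. As long as $\bar X\ge1-\varepsilon$, we have $\bar U\ge1-\varepsilon$. By Markov's inequality, at most a fraction $4\varepsilon/J=1/4$ of the nodes have activity below $1-J/4$. At least half of the nodes are then infected and have multiplier $M$, so every infection rate is at least $M/2$.

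Reference nodes with rate $M/2$, started infected, are infected with probability at least $1-2\zeta/M=1-\varepsilon/2$ at all times. By Lemma~\ref{lem:conc}, their infected fraction stays above $1-3\varepsilon/4$ until time $S$, with probability at least $1-CNSe^{-cN}$. The true infection states dominate theirs up to and including the first time that $\bar X<1-\varepsilon$. On this event, that time therefore exceeds $S$. Taking $S=e^{cN/2}$ gives \eqref{eq:fai}. \qed

\end{document}
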